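\documentclass[aps,prl,onecolumn,nofootinbib]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,hyperref}
\newcommand{\Id}{\mathrm I}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Lim}{\operatorname{Lim}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Lyapunov Spectra of Random Neural Networks with Stationary Gains:\\
A Mean-Field Shape Law and a Logarithmic Peak}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Temporal correlations of the gains move the Lyapunov exponents of a random
neural network. We ask where they can move them. We treat continuous-time
networks with Gaussian connectivity, unit leak, and gains in $[0,1]$ whose
empirical histories approach a stationary law, taking large size before
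long time. For every such law, the fraction of exponents within distance
$\kappa$ of $-1$, divided by $\kappa$, is nonincreasing. Consequently the
density at $\lambda\ne-1$ is at most $1/(2|\lambda+1|)$, and a positive
two-copy maximal exponent $\lambda_e$ bounds the unstable count, positive
Lyapunov sum, and Kaplan--Yorke dimension per neuron by
$\lambda_e/[2(1+\lambda_e)]$, $\lambda_e^2/[4(1+\lambda_e)]$, and
$\lambda_e/(1+\lambda_e)$. The bounds are optimal over networks with an
independent gain at each synapse. For stationary finite networks, the last
two also hold when long time is taken first. For gains attached to neurons,
with a finite inverse moment and fluctuations at arbitrarily low
frequencies, the fraction near $-1$ has exact order $\kappa\log(1/\kappa)$.
Neuronal gains may depend on the connectivity, so the results apply to the
autonomous network whenever its activity obeys stationary dynamical
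mean-field theory.
\end{abstract}
\maketitle

\paragraph{Introduction.}
The maximal Lyapunov exponent of a large random rate network follows from a
one-dimensional Schr\"odinger problem
\cite{SCS1988,CrisantiSompolinsky2018}. The rest of the spectrum is less
accessible. Engelken, Wolf, and Abbott computed it numerically, related its
point symmetry to time reversal, and found a Kaplan--Yorke dimension far
below the number of neurons \cite{Engelken2023}. Clark \cite{Clark2026} and
Wang and Dai \cite{WangDai2026} then derived self-consistent equations for
the full spectrum, whose input is the law of entire gain histories. By
replaying these histories at different speeds, Wang and Dai showed that
memory alone changes the spectrum. Their experiment raises a question:
which spectra can memory produce? Could a suitable gain process crowd the
exponents near the maximal one, or make a finite fraction of all directions
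marginal?

We prove that, for stationary gains in the mean-field limit, it can do
neither. The average density on an interval centered at the leak exponent
$-1$ never increases as the interval grows. Thus $-1$ is the only point
where the density can diverge, and the uniform law is the most unstable
shape allowed by a given maximal exponent. We also prove that a logarithmic
divergence at $-1$ does occur for a broad class of neuronal gains. The class
includes the chaotic gain process of dynamical mean-field theory (DMFT) at
every replay speed. Both results come from writing the stationary matrix
Dyson equation (MDE) as a concave--convex saddle problem.

The closest earlier results concern static matrices with a variance profile.
Cook, Hachem, Najim, and Renfrew showed, under an indecomposability
condition, that the circular law minimizes the eigenvalue density at the
origin at fixed spectral radius \cite[Cor.~2.9]{Cook2020}. Han and Song
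obtained a variational formula that makes the radial logarithmic potential
concave in the squared radius \cite[Lemma~4.3]{HanSong2026}. Our shape law
is a dynamical counterpart of that concavity. The additional difficulty is
that each neuronal gain history acts by an operator that does not commute
with time translation. Our saddle function resembles the max--min formulas
used for stable polynomials \cite{Anari2017}. The uniform Lyapunov law
itself is classical for isotropic white noise \cite{Newman1986}.

\paragraph{Model and spectral observables.}
Consider the tangent equation
\begin{equation}
 \dot u=[-\Id+A(t)]u,\qquad u\in\mathbb R^N. \label{eq:model}
\end{equation}
The connectivity has $W_{ii}=0$ and $W_{ij}=g\xi_{ij}/\sqrt N$ for $i\ne j$,
with $g>0$ and independent standard real Gaussians $\xi_{ij}$. Let $d(t)$ be
a measurable, mean-square continuous, stationary process with values in
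$[0,1]$, and put $C_d(\tau)=\E[d(0)d(\tau)]$. No mixing is assumed. We use
two kinds of gain.

\emph{Neuronal gains} give $A_{ij}(t)=W_{ij}d_j(t)$, as in
Refs.~\cite{Clark2026,WangDai2026}. The paths $d_j(t)\in[0,1]$ may depend on
$W$ in any way. We assume only that, for each $T$,
\begin{equation}
 \frac1N\sum_j\delta_{d_j|_{[0,T]}}\longrightarrow
 \operatorname{Law}(d|_{[0,T]}) \label{eq:empirical}
\end{equation}
weakly on $L^1[0,T]$, in probability. This holds for independent prescribed
paths, including replayed ones. For the autonomous network
$\dot x=-x+W\tanh x$, with $d_j=\sech^2x_j$, it is the prediction of
stationary activity DMFT, which we do not prove.

\emph{Synaptic gains} give $A_{ij}(t)=W_{ij}d_{ij}(t)$, where the $d_{ij}$
are independent copies of $d$, independent of $W$.

Let $e^{T\lambda_i^{(T)}}$ be the singular values of the propagator $M_T$.
The mean-field spectrum is
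\begin{equation}
 \rho=\lim_{T\to\infty}\rho_T,\qquad
 \rho_T=\lim_{N\to\infty}\frac1N\sum_i\delta_{\lambda_i^{(T)}}.
 \label{eq:rho}
\end{equation}
Appendix~\ref{app:finite} shows that both weak limits exist, the size limit
in probability, and are deterministic and compactly supported. Following
Ref.~\cite{WangDai2026}, set
\begin{equation}
 F(\mu)=\int(\lambda-\mu)_+\rho(\dd\lambda),\quad
 \nu(\mu)=\rho((\mu,\infty)),\quad p_+=\nu(0),\quad h_+=F(0).
\end{equation}
If $\Sigma(\alpha)$ is the integral of the decreasing quantile of $\rho$
over $[0,\alpha]$, then $d_{\rm KY}=\sup\{\alpha:\Sigma(\alpha)\ge0\}$. The
two-copy maximal exponent \cite{SCS1988} is
\begin{equation}
 \lambda_e=\kappa_e-1,\qquad
 \kappa_e=\big(\sup\operatorname{spec}
 [\partial_\tau^2+g^2C_d(\tau)]\big)^{1/2}, \label{eq:edge}
\end{equation}
with the operator acting on $L^2(\mathbb R)$. Finally, define the central
mass and the centered free energy by
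\begin{equation}
 \mathcal N(\kappa)=\rho([-1-\kappa,-1+\kappa]),\qquad
 G(\kappa)=\int|\lambda+1-\kappa|\,\rho(\dd\lambda).
\end{equation}

\paragraph{Shape of the stationary spectrum.}
The first result holds for every coupling and every gain law.

\begin{theorem}\label{thm:shape}
For neuronal gains satisfying Eq.~\eqref{eq:empirical}, and for synaptic
gains, $\rho$ is symmetric about $-1$ and $\mathcal N(\kappa)/\kappa$ is
nonincreasing on $(0,\infty)$.
\end{theorem}

For $\kappa<\kappa'$ this gives
$\mathcal N(\kappa')-\mathcal N(\kappa)\le
(\kappa'-\kappa)\mathcal N(\kappa)/\kappa$. Hence $\rho$ has a density away
from $-1$, and
\begin{equation}
 \rho(\lambda)\le\frac{\mathcal N(|\lambda+1|)}{2|\lambda+1|}
 \le\frac1{2|\lambda+1|}. \label{eq:density}
\end{equation}
Comparing $\kappa=1\pm\varepsilon$ shows that
$\rho([-\varepsilon,\varepsilon])\le\varepsilon/(1+\varepsilon)$ for
$0<\varepsilon<1$. No stationary gain process makes an extensive set of
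directions marginal in $\rho$.

\paragraph{Stationary saddle point.}
To prove Theorem~\ref{thm:shape}, place time on a ring of $m$ steps of size
$\delta$, with period $R=m\delta$. We identify circulant matrices with their
symbols at the frequencies
$\omega\in(2\pi/R)\mathbb Z\cap(-\pi/\delta,\pi/\delta]$. For $\kappa\ne0$,
the lattice version of $\kappa^2+\omega^2$ is
\begin{equation}
 w_\omega=y+4\delta^{-2}\sin^2(\omega\delta/2),\qquad
 y=4\delta^{-2}\sinh^2(\kappa\delta/2). \label{eq:w}
\end{equation}
Let $\mathsf C_j/N$ be the $m\times m$ temporal covariance of an entry in
column $j$ of the ring ensemble of Appendix~\ref{app:ring}. Write
$\langle\cdot\rangle=N^{-1}\sum_j$ and let $\circ$ denote the entrywise
product in the time basis. For symbols $v\ge0$, $\Gamma>0$ and a regulator
$\eta>0$, define
\begin{equation}
 \mathcal L(v,\Gamma;y)=
 \Big\langle\log\det\Big(\eta\Id+\mathsf C_j\circ\frac v\Gamma
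 +\frac w\Gamma\Big)\Big\rangle
 +\sum_\omega\Big[\log(\delta^2\Gamma)-v+\frac{\eta v}\Gamma\Big].
 \label{eq:L}
\end{equation}
At fixed $\Gamma$ the matrix in the determinant is affine in $(v,y)$, so
$\mathcal L$ is jointly concave in these variables.
Appendices~\ref{app:ring} and \ref{app:mde} show that the MDE solution gives
a saddle point $(v_*,\Gamma_*)$, whose value $\mathcal L_*$ satisfies
\begin{gather}
 \mathcal L(v,\Gamma_*;y)\le\mathcal L_*(y)\le\mathcal L(v_*,\Gamma;y)
 \quad\text{for all }v,\Gamma, \label{eq:saddle}\\
 \Lim R^{-1}\mathcal L_*(y)=G(\kappa). \label{eq:value}
\end{gather}
Here $\Lim$ denotes $N\to\infty$, $R\to\infty$, $\delta\to0$, $\eta\to0$, in
this order. It means that the iterated upper limit of the absolute
difference is zero.

Let $y=ty_1+(1-t)y_2$ with $0<t<1$, let $v_1,v_2$ be the saddle values of $v$
at $y_1,y_2$, and let $\Gamma_*$ belong to $y$. Then
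\begin{align}
 \mathcal L_*(y)&\ge\mathcal L(tv_1+(1-t)v_2,\Gamma_*;y)\nonumber\\
 &\ge t\mathcal L(v_1,\Gamma_*;y_1)+(1-t)\mathcal L(v_2,\Gamma_*;y_2)
 \ge t\mathcal L_*(y_1)+(1-t)\mathcal L_*(y_2).
\end{align}
The saddle value depends on $\kappa$ only through $y$, and $y\to\kappa^2$.
Thus $G$ is even and is concave as a function of $\kappa^2$. Since $G''/2$
is the law of $\lambda+1$, evenness gives the symmetry of $\rho$. The right
derivative of $G$ with respect to $\kappa^2$ is then
$\mathcal N(\kappa)/(2\kappa)$. This proves Theorem~\ref{thm:shape}.

\paragraph{Bounds from the maximal exponent.}
The bulk equation uses the complete path law, but the shape law confines its
solution by a single number computed from $C_d$.

\begin{theorem}\label{thm:bounds}
In the setting of Theorem~\ref{thm:shape}, $\rho$ is supported in
$|\lambda+1|\le\kappa_e$. If $\lambda_e>0$, then
\begin{gather}
 \nu(\mu)\le\frac{\lambda_e-\mu}{2(1+\lambda_e)}
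 \qquad(-1<\mu\le\lambda_e), \label{eq:chord}\\
 p_+\le\frac{\lambda_e}{2(1+\lambda_e)},\qquad
 \frac{p_+^2}{1-2p_+}\le h_+\le\frac{\lambda_e^2}{4(1+\lambda_e)},\qquad
 d_{\rm KY}\le\frac{\lambda_e}{1+\lambda_e}. \label{eq:bounds}
\end{gather}
Suppose also that $A(t)$ is stationary for each $N$. Then the upper bounds on
$h_+$ and $d_{\rm KY}$ hold for the infinite-time spectrum at size $N$, up to
any fixed positive error, with probability tending to one as $N\to\infty$.
\end{theorem}

The support statement is proved in Appendix~\ref{app:edge}. With
Theorem~\ref{thm:shape} it gives $\mathcal N(\kappa)\ge\kappa/\kappa_e$ for
$\kappa\le\kappa_e$. This is Eq.~\eqref{eq:chord}, because
$2\nu(\mu)=1-\mathcal N(1+\mu)$. Integrating, and using the symmetry
$F(-1-\kappa)=F(-1+\kappa)+\kappa$, we obtain
\begin{equation}
 F(\mu)\le\frac{(\lambda_e-\mu)^2}{4\kappa_e},\qquad|\mu+1|\le\kappa_e.
 \label{eq:F-bound}
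\end{equation}
The inequality $\Sigma(\alpha)\le F(\mu)+\mu\alpha$ at
$\mu=\lambda_e-2\kappa_e\alpha$ gives
$\Sigma(\alpha)\le\alpha(\lambda_e-\kappa_e\alpha)$. The three upper bounds
follow. For $\mu\ge0$, Theorem~\ref{thm:shape} gives
$\nu(\mu)\ge p_+-\mu(1-2p_+)/2$, and integrating the positive part yields the
lower bound. Appendix~\ref{app:long} treats the opposite order of limits.

For example, the edges computed in Ref.~\cite{WangDai2026} at
$g=1.2,1.5,2.5$ give $d_{\rm KY}\le0.012,\,0.045,\,0.150$, with no need to
solve the bulk equation.

\paragraph{Attaining the uniform law.}
Rapidly switching synapses approach equality in Eqs.~\eqref{eq:chord} and
\eqref{eq:bounds}, with a single quenched matrix.

\begin{theorem}\label{thm:sharp}
Fix $\Lambda>1$. For $a>1$, take synaptic gains given by the stationary Markov
process on $\{0,1\}$ with mean $f=a^{-2}$ and covariance $f(1-f)e^{-a|\tau|}$,
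and set $g^2=\Lambda a/[f(1-f)]$. As $a\to\infty$, $\lambda_e\to\Lambda-1$ and
$\rho$ converges weakly to the uniform law on $[-1-\Lambda,-1+\Lambda]$.
\end{theorem}

Appendix~\ref{app:sharp} proves this with an explicit trial symbol in
Eq.~\eqref{eq:saddle}. We do not claim optimal constants within the neuronal
class. There, a constant gain gives the semicircle law, whose positive sum
approaches the fraction $8/(3\pi)$ of our bound as $g\to\infty$.

\paragraph{Accumulation at the leak exponent.}
Equation~\eqref{eq:density} leaves one possible singular point. The
semicircle is smooth there. Low-frequency fluctuations of neuronal gains,
however small their amplitude, change this.

\begin{theorem}\label{thm:log}
Take neuronal gains satisfying Eq.~\eqref{eq:empirical} and
$\E[1/d(0)]<\infty$. Suppose the spectral measure of $C_d$ gives positive mass
to $\{0<|\omega|<\Omega\}$ for every $\Omega>0$. Then there are $c,C>0$ such
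that, for all small $\kappa>0$,
\begin{equation}
 c\,\kappa\log(1/\kappa)\le\mathcal N(\kappa)\le C\,\kappa\log(1/\kappa).
 \label{eq:log}
\end{equation}
The upper bound does not need the condition on the spectral measure.
\end{theorem}

Thus $\rho$ is absolutely continuous, and its mean density near $-1$ diverges
logarithmically. The hypotheses hold for $d(t)=\sech^2x(at)$, at every speed
$a>0$, whenever $x$ is a nonzero centered stationary Gaussian process with
continuous covariance tending to zero. They therefore cover the chaotic DMFT
branch and the replay family of Ref.~\cite{WangDai2026}.

In the proof (Appendix~\ref{app:log}), $\mathcal N(\kappa)/\kappa$ becomes a
sum of nonnegative contributions from all frequencies. For a constant gain
these are bounded. A fluctuating gain scatters each slow mode into other
frequencies, which raises its contribution to order
$(\kappa^2+\omega^2)^{-1/2}$. Summation over $\omega$ produces the logarithm.

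\paragraph{Discussion.}
Stationary memory can redistribute mean-field exponents only in a restricted
way. It cannot concentrate them anywhere except at the leak exponent, and at
fixed maximal exponent it cannot exceed the uniform law. In particular, weak
chaos has small relative Kaplan--Yorke dimension, $d_{\rm KY}\le\lambda_e$, for
every stationary gain law considered here.

The statements about $\rho$ take size before time. For the opposite order we
prove an upper bound on the free energy and its consequences, and we make no
claim that the limits commute. The application to the autonomous network
remains conditional on Eq.~\eqref{eq:empirical}, although it needs no cavity
replacement for the tangent dynamics. We leave open the best constants for
neuronal gains, the coefficient of the logarithm, and whether the density
itself always decreases with $|\lambda+1|$.

\appendix
\setcounter{secnumdepth}{2}

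\section{Finite-time spectra and their limits}
\label{app:finite}

Unless stated otherwise, $C$ may depend on $g$ and $\kappa$, and $C_T$ also on
$T$. A real Gaussian matrix with independent centered entries of variance at
most $g^2/N$ has expected norm at most $2g$, with Gaussian concentration on
the scale $g/\sqrt N$. For neuronal gains, $\norm{A(t)}\le\norm W$. In both
models, therefore, with probability tending to one,
$\int_0^T\norm{A(t)}^2\dd t\le9g^2T$ and any fixed finite set of time averages
of $A$ has norms at most $3g$. The latter bound also holds for the complex
matrices below. We work on these events.

\subsection{Traces with connectivity-dependent gains}
\label{app:traces}
Fix $m$ and a probability law $\pi$ on $[0,1]^m$. In the neuronal case let
$(A_n)_{ij}=W_{ij}d_{j,n}$, where the empirical law of the vectors $d_j$ tends
to $\pi$ in probability. In the synaptic case let $(A_n)_{ij}=W_{ij}d_{ij,n}$,
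with independent vectors of law $\pi$. We claim that the normalized trace of
every word in the $A_n$ and $A_n^\dagger$ converges in probability to a
polynomial in the moments of $\pi$.

For deterministic neuronal gains and for synaptic gains, this is the standard
moment calculation behind asymptotic freeness
\cite{Voiculescu1991,Dykema1993}. The expectation is a sum over noncrossing
pairings of $A$'s with $A^\dagger$'s, up to $O(1/N)$, and the variance
vanishes. In the neuronal case the error is uniform in the gain array, when
moments are taken under its empirical law. The same pairings show that the
neuronal limit is unchanged if $W$ is replaced by a full complex Ginibre matrix
of variance $g^2/N$. The synaptic limit is unchanged if the vectors
$((A_n)_{ij})_n$ are replaced by independent circular complex Gaussians of
covariance $g^2N^{-1}\int dd^{\mathsf T}\dd\pi$.

To allow dependence on $W$, first fix a neuronal gain array. On the convex set
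$\norm W\le3g$, the normalized trace is $O(1/N)$-Lipschitz in $\xi$. Gaussian
concentration, applied to a Lipschitz extension, bounds the probability of an
$\varepsilon$-deviation on this set by $4e^{-cN^2\varepsilon^2}$ for large $N$.
An $\varepsilon$-grid of gain arrays has at most $(2+1/\varepsilon)^{mN}$
points, so a union bound applies. Rounding to the grid changes the trace and the
empirical moments by $O(\varepsilon)$. The approximation thus holds
simultaneously for all arrays, which proves the claim. Freeness of weights and
activations was obtained by another method for finite computations in
Ref.~\cite{Yang2020}.

\subsection{Large size and long time}
\label{app:limits}
For an invertible matrix put $\Theta(V)=\sum_i|\log s_i(V)|$. Since
\begin{equation}
 \sum_i\log^+s_i(V)=\log\max_r\norm{\wedge^rV}, \label{eq:wedge}
\end{equation}
and likewise for $V^{-1}$, we have $\Theta(VV')\le\Theta(V)+\Theta(V')$. With
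$U_T=e^TM_T$, define
\begin{equation}
 G_{N,T}(\kappa)=\frac{\Theta(e^{-\kappa T}U_T)}{NT}
 =\frac1N\sum_i|\lambda_i^{(T)}+1-\kappa|.
\end{equation}
Let $T/\delta$ be an integer, let $A_n$ be the average of $A$ on
$[n\delta,(n+1)\delta]$, and set
\begin{equation}
 B_n=e^{-\kappa\delta}\Id+\delta e^{-\kappa\delta/2}A_n,\qquad
 V=B_{T/\delta-1}\cdots B_0. \label{eq:step}
\end{equation}
The squared integrals of $\norm A$ over the cells sum to at most
$9g^2T\delta$. Telescoping gives $\norm{V-e^{-\kappa T}U_T}\le C_T\delta$.
For small $\delta$, the singular values of both matrices lie in
$[C_T^{-1},C_T]$.

By Appendix~\ref{app:traces} and polynomial approximation, $\Theta(V)/(NT)$
converges in probability to a number $G_T^\delta(\kappa)$. This number depends
continuously on the law of the vector of cell-averaged gains. Letting
$\delta\to0$ shows that $G_{N,T}$ converges in probability to some $G_T$, with
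$|G_T^\delta-G_T|\le C_T\delta$. Stationarity of $d$ makes $TG_T$ subadditive,
and $0\le G_T\le3g+|\kappa|$. Hence $G_T$ converges as $T\to\infty$. Half the
second derivative of each of these convex functions is a probability measure on
$[-3g,3g]$. Their pointwise convergence gives both limits in
Eq.~\eqref{eq:rho}, and $G_T\to G$.

\subsection{Outer edge}
\label{app:edge}
Put $Z=g^2C_d$, so that $0\le Z\le g^2$. A word
$A^\dagger\cdots A^\dagger A\cdots A$ admits only the nested pairing. Expanding
the discretized product and letting $\delta\to0$ gives the two-copy series
\begin{equation}
 \int e^{2T(\lambda+1)}\rho_T(\dd\lambda)=1+\sum_{r\ge1}
 \int_{\substack{0<t_1<\dots<t_r<T\\0<s_1<\dots<s_r<T}}
 \prod_{i=1}^rZ(t_i-s_i)\,\dd t\,\dd s .
\end{equation}
Fix $\kappa>\kappa_e$. Bound the constraint $t_r,s_r<T$ by
$e^{\kappa(2T-t_r-s_r)}\mathbf 1_{|t_r-s_r|\le T}$. Integrating each pair of
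positive time increments at fixed difference produces
$\gamma(\tau)=e^{-\kappa|\tau|}/(2\kappa)$, the kernel of
$(\kappa^2-\partial^2)^{-1}$. The $r$th term is therefore at most
\begin{equation}
 e^{2\kappa T}\big(\sqrt Z\gamma,\,
 \mathcal K^{r-1}\sqrt Z\,\mathbf 1_{[-T,T]}\big)_{L^2},\qquad
 \mathcal K=\sqrt Z(\kappa^2-\partial^2)^{-1}\sqrt Z.
\end{equation}
Equation~\eqref{eq:edge} gives $(1+\varepsilon)Z\le\kappa^2-\partial^2$ with
$\varepsilon=(\kappa^2-\kappa_e^2)/g^2$, so $\norm{\mathcal K}<1$. The series
is at most $C(1+\sqrt T)e^{2\kappa T}$. By Markov's inequality, $\rho$ has no
mass above $\kappa-1$. Letting $\kappa\downarrow\kappa_e$ and using symmetry
proves the support statement.

\subsection{Long time before large size}
\label{app:long}
Suppose $A$ is stationary at each $N$. Its Lyapunov exponents $\lambda_i$ exist
almost surely \cite{Oseledets1968}. Put $F_N=N^{-1}\sum_i(\lambda_i-\mu)_+$ and
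$f_{N,T}=N^{-1}\sum_i(\lambda_i^{(T)}-\mu)_+$. Equation~\eqref{eq:wedge} and the
ergodic theorem give $F_N\le\E[f_{N,T}\mid\mathcal I]$, where $\mathcal I$ is the
invariant $\sigma$-field of the time-$T$ shift. The variables $f_{N,T}$ have
bounded second moments, so they converge in $L^1$ to
$\int(\lambda-\mu)_+\dd\rho_T$. Taking $N\to\infty$ and then $T\to\infty$ gives
\begin{equation}
 \E\big[(F_N(\mu)-F(\mu))_+\big]\longrightarrow0.
\end{equation}
At $\mu=0$ this bounds the positive sum. For fixed
$\lambda_e/\kappa_e<\alpha\le1$, take $\mu=\lambda_e-2\kappa_e\alpha$. By
Eq.~\eqref{eq:F-bound}, the finite-size partial sum
$\Sigma_N(\alpha)\le F_N(\mu)+\mu\alpha$ is negative with probability tending to
one. Since $\Sigma_N$ is concave and vanishes at zero, the dimension per neuron
is then at most $\alpha$.

\section{Ring determinant}
\label{app:ring}

\subsection{Comparison with finite windows}
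Let $T$ and $1/\delta$ be positive integers, with $\delta$ small in terms of $g$
and $\kappa$. Take $R=m\delta=kT$ with $k\ge2$, a regulator $0<\eta\le1$, and
complex matrices $A_n$, $n\in\mathbb Z_m$, of norm at most $3g$. With
$(Su)_n=u_{n+1}$, set
\begin{equation}
 \ell=\delta^{-1}(e^{\kappa\delta/2}S-e^{-\kappa\delta/2}),\quad
 L=\ell-\diag(A_n),\quad
 \mathcal D=\log\det[\delta^2(L^\dagger L+\eta^2)].
\end{equation}
Then $\ell^\dagger\ell=w$. Write $(L_0u)_n=u_{n+1}-B_nu_n$,
$\epsilon=\delta\eta e^{-\kappa\delta/2}$, and $\beta=\sum_n\log|\det B_n|$.
Because $L_0=\delta e^{-\kappa\delta/2}L$,
\begin{equation}
 \mathcal D=\kappa RN+\log\det(L_0^\dagger L_0+\epsilon^2),\qquad
 |\beta+\kappa RN|\le C\delta RN+C\delta\sum_n|\Tr A_n|. \label{eq:beta}
\end{equation}
Let $V_1,\ldots,V_k$ be the products \eqref{eq:step} over the successive windows
of length $T$. We prove the deterministic estimate
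\begin{equation}
 -CkN\log\frac2\eta\le
 \log\det(L_0^\dagger L_0+\epsilon^2)-\beta-\sum_{l=1}^k\Theta(V_l)
 \le C_T\eta kN+N\log4. \label{eq:sandwich}
\end{equation}

\subsection{Upper bound}
The determinant equals the modulus of the determinant of
$\left(\begin{smallmatrix}L_0&-\epsilon\\
\epsilon&L_0^\dagger\end{smallmatrix}\right)$. Up to row signs and relabeling,
this operator is $x\mapsto(E_nx_{n+1}-E_n'x_n)_n$, where
\begin{equation}
 E_n=\begin{pmatrix}\Id&-\epsilon\Id\\0&B_n^\dagger\end{pmatrix},\qquad
 E_n'=\begin{pmatrix}B_n&0\\\epsilon\Id&\Id\end{pmatrix}.
\end{equation}
Block elimination gives the value $e^\beta|\det(\Id-\mathcal T)|$, with
$\mathcal T$ the chronological product of the $E_n^{-1}E_n'$. Expansion in
exterior powers gives
$|\det(\Id-\mathcal T)|\le4^N\max_r\norm{\wedge^r\mathcal T}$, and this maximum
is submultiplicative over windows. Each factor has norm at most $1+C\delta$ and
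changes by at most $C\epsilon$ when $\epsilon$ is set to zero. The product over
window $l$ is thus within $C_T\eta$ of $V_l\oplus(V_l^\dagger)^{-1}$. Since
$\log^+$ is $1$-Lipschitz, Eq.~\eqref{eq:wedge} gives the upper bound.

\subsection{Lower bound}
Let $n_l$ be the first site of window $l$. For $n_l\le n<n_l+1/\delta$, solving
the recursion backward gives
\begin{equation}
 |u_{n_l}|^2\le C|u_n|^2+C\delta^{-1}
 \sum_{n'\text{ in window }l}|(L_0u)_{n'}|^2 .
\end{equation}
Averaging over $n$ and summing over $l$ yields
$\delta\eta^2\sum_l|u_{n_l}|^2\le C(\norm{L_0u}^2+\epsilon^2\norm u^2)$. The Schur
complement of $L_0^\dagger L_0+\epsilon^2$ on the sites $n_l$ therefore has
determinant at least $(\delta\eta^2/C)^{kN}$.

The complementary principal submatrix splits over windows, and dropping
$\epsilon^2$ lowers its determinant. Label one window by $0,\ldots,m_0$, with
$m_0=T/\delta$, and fix $u_0=0$. The map $\widehat L$ from
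$(u_1,\ldots,u_{m_0})$ to the residuals is unit lower triangular. We need the
minor of $\widehat L^\dagger\widehat L$ that omits $u_{m_0}$. By Jacobi's
identity it is the determinant of the last block of the inverse, which is
\begin{equation}
 \sum_{n=1}^{m_0}Y_nY_n^\dagger,\qquad Y_n=B_{m_0-1}\cdots B_n,\quad Y_{m_0}=\Id.
\end{equation}
Each of the first $1/\delta$ terms dominates $V_lV_l^\dagger/C$, and each of the
last $1/\delta$ dominates $\Id/C$. The sum is thus at least
$(\Id+V_lV_l^\dagger)/(C\delta)$, and the powers of $\delta$ cancel. Finally,
$\log\det(\Id+VV^\dagger)\ge\log|\det V|+\Theta(V)$. This proves
Eq.~\eqref{eq:sandwich}.

\subsection{Ring ensembles and order of limits}
Let $\pi_m$ be the law of the first $m$ cell averages of $d$ after a uniformly
random cyclic rotation. For neuronal gains, take $N$ divisible by $m$. Sample
$N/m$ independent vectors from $\pi_m$, and let $d_1,\ldots,d_N$ consist of all
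their rotations. We fix an infinite sample on which the laws of large numbers
used below hold. Set
\begin{equation}
 \mathsf C_j=g^2d_jd_j^{\mathsf T}\quad\text{(neuronal)},\qquad
 \mathsf C_j=g^2\!\int dd^{\mathsf T}\dd\pi_m\quad\text{(synaptic)}.
\end{equation}
In the ring ensemble, the vectors $((A_n)_{ij})_n$ are independent circular
complex Gaussians with covariance $\mathsf C_j/N$.

A window of length $T$ misses the seam of a rotated path with probability at
least $1-T/R$, and then has the stationary window law. By
Appendices~\ref{app:traces} and \ref{app:limits}, each $\Theta(V_l)/(NT)$ has the
same large-$N$ limit, which tends to $G_T^\delta$ as $R\to\infty$. Also
$N^{-1}\Tr A_n\to0$, and $\mathcal D/N$ is uniformly integrable at fixed cutoffs.
Let $R$ run through the factorials, so that every integer $T$ eventually divides
it. Equations~\eqref{eq:beta} and \eqref{eq:sandwich} then place the iterated
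lower and upper limits of $\E\mathcal D/(NR)$ in $N,R,\delta$ between
\begin{equation}
 G_T-CT^{-1}\log(2/\eta)\quad\text{and}\quad G_T+C_T\eta
\end{equation}
for every $T$. On the left take $T\to\infty$ at fixed $\eta$. On the right take
$\eta\to0$ and then $T\to\infty$. The result is
\begin{equation}
 \Lim\frac{\E\mathcal D}{NR}=G(\kappa). \label{eq:ring-limit}
\end{equation}

\section{Dyson equation and saddle property}
\label{app:mde}

\subsection{Gaussian closure}
We use the following published facts. Let $H=H_0+X$ be Hermitian, with $H_0$
deterministic and $X$ centered Gaussian. For $\eta>0$, the equation
$\mathcal M^{-1}=H_0-\ii\eta-\E[X\mathcal MX]$ has a unique solution with
$\Im\mathcal M>0$ \cite{Helton2007}. It is the matrix-valued resolvent of the
associated free semicircular model, and so is smooth in $\eta$. By Theorem~2.8 of
Ref.~\cite{BBvH2023},
\begin{equation}
 \norm{\E(H-\ii\eta)^{-1}-\mathcal M}\le
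 \norm{\operatorname{Cov}(X)}\,\norm{\E X^2}\,\eta^{-5}, \label{eq:BBvH}
\end{equation}
where $\operatorname{Cov}(X)$ is the covariance matrix of the entries.

Take $H=\left(\begin{smallmatrix}0&L\\L^\dagger&0\end{smallmatrix}\right)$. At
fixed $m$, the right side of Eq.~\eqref{eq:BBvH} is $O(N^{-1}\eta^{-5})$.
Circularity and independence make $\E[X\mathcal MX]$ block diagonal in both
neuron and sector. With $J=\diag(\Id,-\Id)$, uniqueness gives
$\mathcal M=-J\mathcal M^\dagger J$. The diagonal blocks at neuron $j$ are
therefore $\ii P_j$ and $\ii Q_j$, with $P_j,Q_j>0$. Writing
$P=\langle P_j\rangle$, the equation at that neuron is
\begin{equation}
 \mathcal M_j^{-1}=\begin{pmatrix}-\ii\Gamma&\ell\\
 \ell^\dagger&-\ii(\eta\Id+\mathsf C_j\circ P)\end{pmatrix},\qquad
 \Gamma=\eta\Id+\langle\mathsf C_j\circ Q_j\rangle. \label{eq:mde}
\end{equation}
For neuronal gains this is the stationary MDE of Ref.~\cite{WangDai2026}, with a
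symmetric choice of time step. A time rotation only permutes the $\mathsf C_j$.
By uniqueness, $P$, $\langle Q_j\rangle$, and $\Gamma$ are circulant. Block
inversion now gives
\begin{equation}
 Q_j=(\eta\Id+\mathsf C_j\circ P+w/\Gamma)^{-1},\qquad
 P=\Gamma^{-1}-w\Gamma^{-2}\langle Q_j\rangle. \label{eq:PQ}
\end{equation}

\subsection{Saddle point and its value}
Substitute $v=P\Gamma$ in Eq.~\eqref{eq:L}. Stationarity in $P$ is the second
equation of \eqref{eq:mde}, and stationarity in $\Gamma$ is the second equation
of \eqref{eq:PQ}. The MDE thus gives a critical point $(v_*,\Gamma_*)$ with
positive symbols.

We have already noted concavity in $v$. Let $\Pi_\omega$ project onto one Fourier
mode. The matrix in Eq.~\eqref{eq:L} is
$\eta\Id+\sum_\omega\Gamma_\omega^{-1}
(v_\omega\mathsf C_j\circ\Pi_\omega+w_\omega\Pi_\omega)$, and every summand is
positive semidefinite by the Schur product theorem. By Cauchy--Binet, its
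determinant is a polynomial in the $\Gamma_\omega^{-1}$ with nonnegative
coefficients. Hence $\mathcal L$ is convex in $\log\Gamma$, and the critical point
satisfies Eq.~\eqref{eq:saddle}.

At a critical point only the explicit dependence on $\eta$ contributes, so
\begin{equation}
 \partial_\eta\mathcal L_*=\Tr P+\langle\Tr Q_j\rangle
 =N^{-1}\Im\Tr\mathcal M,\qquad
 \partial_\eta\mathcal D=\Im\Tr(H-\ii\eta)^{-1}.
\end{equation}
As $\eta\to\infty$, we have $\Gamma_*=\eta+O(\eta^{-1})$ and
$v_*=1+O(\eta^{-2})$. Both $\mathcal L_*$ and $\E\mathcal D/N$ then equal
$2m\log(\delta\eta)+o(1)$. Integrating Eq.~\eqref{eq:BBvH} down from infinity gives
$\E\mathcal D/N=\mathcal L_*+O(1/N)$ at fixed cutoffs. With
Eq.~\eqref{eq:ring-limit}, this proves Eq.~\eqref{eq:value}.

\section{Rapidly switching synapses}
\label{app:sharp}

\subsection{Upper bound}
Here $g^2C_d(\tau)=g^2f^2+\Lambda ae^{-a|\tau|}$, and the second term has integral
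$2\Lambda$. For $\psi\in H^1(\mathbb R)$,
$2\Lambda\norm\psi_\infty^2\le2\Lambda\norm\psi_2\norm{\psi'}_2
\le\Lambda^2\norm\psi_2^2+\norm{\psi'}_2^2$. Hence
$\kappa_e^2\le\Lambda^2+g^2f^2\to\Lambda^2$. Equation~\eqref{eq:F-bound} remains
valid when $\kappa_e=1+\lambda_e$ is replaced by a larger number, and
$G(\kappa)=2F(\kappa-1)+\kappa$. Therefore
\begin{equation}
 \limsup_{a\to\infty}G(\kappa)\le\frac{\Lambda^2+\kappa^2}{2\Lambda},
 \qquad0<\kappa<\Lambda. \label{eq:uniform}
\end{equation}

\subsection{Matching trial symbol}
The circulant $\mathsf C_j\circ P$ has symbol
$R^{-1}\sum_{\omega'}s(\omega-\omega')P_{\omega'}$, where
\begin{equation}
 s(\omega)=\frac{g^2}R\,
 \E\Big|\delta\sum_{n=0}^{m-1}d_ne^{\ii\omega n\delta}\Big|^2
\end{equation}
and the $d_n$ are cell averages. Replacing the second moment by the variance gives
a lower bound. As $R\to\infty$ and then $\delta\to0$, this bound converges locally
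uniformly to $2\Lambda a^2/(a^2+\omega^2)$. Fix $\Omega>0$ and
$0<s_0<2\Lambda a^2/(a^2+4\Omega^2)$. Eventually $s\ge s_0$ on
$[-2\Omega,2\Omega]$. Choose
\begin{equation}
 v_\omega=\frac{\Lambda^2-\kappa^2}{\Lambda^2+\omega^2}\,
 \mathbf 1_{|\omega|\le\Omega},\qquad \bar v=R^{-1}\sum_\omega v_\omega .
\end{equation}
Dropping the terms containing $\eta$ from $\mathcal L(v,\Gamma_*;y)$ gives
\begin{equation}
 \mathcal L_*\ge\sum_\omega\{\log[\delta^2(w+z)]-v\},\qquad
 z_\omega=\frac1R\sum_{\omega'}s(\omega-\omega')v_{\omega'}
 \frac{\Gamma_{*,\omega}}{\Gamma_{*,\omega'}}.
\end{equation}
On the support of $v$, concavity of the logarithm gives
$\log(w+z)\ge(1-v)\log[w/(1-v)]+v\log(z/v)$. Jensen's inequality with weights
proportional to $v_{\omega'}$ gives $\sum v\log z\ge\sum v\log(s_0\bar v)$,
because the terms $\log\Gamma_*$ cancel in the double sum.

Next, $R^{-1}\sum\log(\delta^2w)=2R^{-1}\log[2\sinh(\kappa R/2)]\to\kappa$. In the
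limit, $vw=(\Lambda^2-\kappa^2)(1-v)$ on the support of $v$, and
$\bar v=\int v\,\dd\omega/2\pi$. Equation~\eqref{eq:value} yields
\begin{equation}
 G(\kappa)\ge\kappa+\bar v\log\frac{s_0\bar v}{\Lambda^2-\kappa^2}
 +\int\frac{\dd\omega}{2\pi}\,[-\log(1-v)-v].
\end{equation}
Let $a\to\infty$, $s_0\uparrow2\Lambda$, and then $\Omega\to\infty$. We have
$\bar v\to(\Lambda^2-\kappa^2)/(2\Lambda)$, so the middle term vanishes. The
integral of $-\log(1-v)$ tends to $\Lambda-\kappa$. The lower bound thus matches
Eq.~\eqref{eq:uniform}, which is the free energy of the uniform law. For
$|\kappa|>\Lambda$, eventually $G=|\kappa|$. This gives the weak convergence of
$\rho$, and the support bound forces $\kappa_e\to\Lambda$.
Theorem~\ref{thm:sharp} follows.

\section{Logarithmic peak}
\label{app:log}

\subsection{Removing the regulator}
For neuronal gains, $\mathsf C_j\circ P=K_jPK_j$ with $K_j=g\diag(d_j)$. From now
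on $P$ denotes an arbitrary nonnegative symbol. For $y>0$ put
\begin{align}
 \mathcal E(P)&=\big\langle\log\det[\Id+(P^{1/2}K_jP^{1/2})^2]\big\rangle
 -\sum_\omega wP^2,\\
 \Psi(y)&=R^{-1}\Big[\sum_\omega\log(\delta^2w)+\max_{P\ge0}\mathcal E(P)\Big].
\end{align}
The maximum exists because $w>0$. We show that $\Lim\Psi(y)=G(\kappa)$.

With $P_1=v/\Gamma$ and $P_2=\Gamma/w$,
\begin{equation}
 \mathcal L-\sum\log(\delta^2w)=
 \big\langle\log\det(\Id+\eta P_2+P_2^{1/2}K_jP_1K_jP_2^{1/2})\big\rangle
 -\sum wP_1P_2+\eta\sum P_1 .
\end{equation}
Setting $\eta=0$ lowers this expression. The resulting log determinant is
symmetric under $P_1\leftrightarrow P_2$, and by Cauchy--Binet it is convex in
$(\log P_1,\log P_2)$. Replacing both symbols by $\sqrt{P_1P_2}=\sqrt{v/w}$ lowers
it again. The left inequality of Eq.~\eqref{eq:saddle} therefore gives
$\mathcal L_*\ge R\Psi$.

In the right inequality take $\Gamma=\sqrt{v_*w}$ and write $P=\sqrt{v_*/w}$.
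Since $\mathcal E(0)=0$, we obtain
\begin{equation}
 0\le\mathcal L_*-\sum\log(\delta^2w)\le\mathcal E(P)+2\eta\sum P.
 \label{eq:remove}
\end{equation}
Using $0\le K_j\le g$ and $y+4\omega^2/\pi^2\le w\le y+\omega^2$,
\begin{equation}
 \mathcal E(P)\le\sum[\log(1+g^2P^2)-wP^2]
 \le\sum\log^+\frac{2g^2}w-\frac12\sum v_*\le CR-\frac12\sum v_* .
\end{equation}
Also $(\sum P)^2\le\sum w^{-1}\sum v_*\le CR\sum v_*$. For $\eta\le1$,
Eq.~\eqref{eq:remove} thus forces $\sum v_*\le CR$ and $\sum P\le CR$. Hence
$0\le\mathcal L_*/R-\Psi\le C\eta$, as required.

The maximum of $\mathcal E$ is convex in $y$, and $-\sum P^2$ is a subgradient for
any maximizer. Thus $\Psi$ is locally Lipschitz and, almost everywhere,
\begin{equation}
 \Psi'(y)=\frac1R\sum_\omega\big(w_\omega^{-1}-P_\omega^2\big).
 \label{eq:derivative}
\end{equation}
Below, $P$ is a maximizer, and constants depend only on $g$ and the law of $d$.

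\subsection{Pointwise bounds on the maximizer}
Let $e$ be the unit Fourier vector at frequency $\omega$, and put
$b=1+g^{-1}\E[1/d(0)]$. Jensen's inequality for cell averages and the law of large
numbers give $\langle e^\dagger K_j^{-1}e\rangle\le b$ for large $N$. Write
$P=P'+p\,ee^\dagger$ with $P'e=0$, and vary $p\ge0$. The determinant in
$\mathcal E$ is $|\det(\Id+\ii K_jP)|^2$, so
\begin{equation}
 \mathcal E=\text{const}+\langle\log|1+\ii p\sigma_j|^2\rangle-w_\omega p^2,
 \qquad\sigma_j=e^\dagger\chi,\quad\chi=(K_j^{-1}+\ii P')^{-1}e .
\end{equation}
We have $\bar\sigma_j=\chi^\dagger K_j^{-1}\chi+\ii\chi^\dagger P'\chi$, and in
particular $\Im\sigma_j\le0$. Since $P'e=0$, also $1=e^\dagger K_j^{-1}\chi$.
Cauchy--Schwarz gives $1\le|\sigma_j|\,e^\dagger K_j^{-1}e$, and hence
$\langle|\sigma_j|^{-1}\rangle\le b$. For $p>0$,
\begin{equation}
 \frac1{(p+|\sigma_j|^{-1})^2}\le
 \frac{\partial\log|1+\ii p\sigma_j|^2}{\partial(p^2)}
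 =\frac{|\Im\sigma_j|/p+|\sigma_j|^2}{1+2p|\Im\sigma_j|+p^2|\sigma_j|^2}
 \le\frac1{p^2}.
\end{equation}
The average of the left side is at least $(p+b)^{-2}$. Thus $\mathcal E$ strictly
increases for $p<w_\omega^{-1/2}-b$ and strictly decreases for
$p>w_\omega^{-1/2}$. At every frequency,
\begin{equation}
 w^{-1/2}-b\le P\le w^{-1/2},\qquad
 0\le w^{-1}-P^2\le\min(2bw^{-1/2},w^{-1}). \label{eq:pinch}
\end{equation}

\subsection{Scattering of slow modes}
Assume $y\le(4b)^{-2}$. On the band $|\omega|\le(4b)^{-1}$,
Eq.~\eqref{eq:pinch} gives $P_\omega\ge b\ge1$. For $\omega$ in this band, define
$z$, $h$, and $q_j$ at neuron $j$ by
\begin{equation}
 e=z+\ii K_jh,\qquad h=Pz,\qquad q_j=z^\dagger Pz. \label{eq:scatter}
\end{equation}
Thus $z=(\Id+\ii K_jP)^{-1}e$. Stationarity of $\mathcal E$ in $\log P_\omega$ reads
$1-w_\omega P_\omega^2=\langle\Re e^\dagger z\rangle$. Pairing
Eq.~\eqref{eq:scatter} with $h$ gives $P_\omega\Re e^\dagger z=q_j$. Therefore
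\begin{equation}
 w_\omega^{-1}-P_\omega^2=\frac{\langle q_j\rangle}{w_\omega P_\omega}
 \ge\langle q_j\rangle\,w_\omega^{-1/2}. \label{eq:q}
\end{equation}
It remains to bound $\langle q_j\rangle$ from below.

A small $q_j$ forces $h$ to vary slowly. Indeed
$|e^{\ii n\delta\omega'}-1|^2\le2|n|\delta\,w_{\omega'}^{1/2}$ and
$w^{1/2}P^2\le P$, so
\begin{equation}
 \norm{S^nh-h}^2\le2|n|\delta\,q_j. \label{eq:slow}
\end{equation}
Choose a real even Schwartz function $\phi$ whose transform $\widehat\phi$ is
supported in the band and equals one near zero. Put
$\Phi=\sum_{n\in\mathbb Z}\phi_nS^n$ with $\phi_n=\delta\phi(n\delta)$. By Poisson
summation $\Phi$ has symbol $\widehat\phi$ for small $\delta$, and
$\sum_n|\phi_n|(1+|n|\delta)\le C$. Since $P\ge1$ on the band,
$\norm{\Phi z}^2\le Cq_j$.

Let $\tilde d=\Phi d_j$ and $\tilde d_+=S^{1/\delta}\tilde d$, both with bounded
entries. With products of vectors taken pointwise,
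\begin{equation}
 \Phi(d_jh)-\tilde dh=\sum_n\phi_n(S^nd_j)(S^nh-h),
\end{equation}
which has norm at most $C\sqrt{q_j}$. Suppose $\widehat\phi(\omega)=1$. Apply $\Phi$
to Eq.~\eqref{eq:scatter}, then shift by unit time and use Eq.~\eqref{eq:slow}
again:
\begin{equation}
 \norm{e-\ii g\tilde dh}\le C\sqrt{q_j},\qquad
 \norm{\exp(\ii\omega)e-\ii g\tilde d_+h}\le C\sqrt{q_j}.
\end{equation}
Multiply the first vector by $\tilde d_+$, the second by $\tilde d$, and subtract.
This eliminates $h$. All entries of $e$ have modulus $m^{-1/2}$, so
\begin{equation}
 m^{-1}\norm{\tilde d_+-\tilde d}^2\le C(q_j+\omega^2).
\end{equation}
Average over $j$ and take $N\to\infty$, $R\to\infty$, $\delta\to0$. The seam has
vanishing weight, and the left side tends to
\begin{equation}
 \E|(\phi*d)(1)-(\phi*d)(0)|^2
 =\int4\sin^2(\omega'/2)\,\widehat\phi(\omega')^2\,\mathcal S_d(\dd\omega'),
\end{equation}
where $\mathcal S_d$ is the spectral measure of $C_d$. This is positive by
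hypothesis. There are therefore $c,\omega_0>0$ such that eventually
$\langle q_j\rangle\ge c$ for all $|\omega|\le\omega_0$ and all
$0<y\le(4b)^{-2}$.

\subsection{Summation and Gaussian activity}
Insert Eqs.~\eqref{eq:pinch} and \eqref{eq:q} in Eq.~\eqref{eq:derivative}. As
$R\to\infty$, locally uniformly for small $y>0$, the derivative is bounded below
and above, up to $o(1)$, by
\begin{equation}
 c\int_{-\omega_0}^{\omega_0}\frac{\dd\omega}{\sqrt{y+\omega^2}}
 \quad\text{and}\quad
 C\int_{\mathbb R}\min\Big(\frac1{\sqrt{y+\omega^2}},\frac1{y+\omega^2}\Big)
 \dd\omega .
\end{equation}
Both are of order $\log(1/y)$. Integrate over an interval of $y$, apply
$\Lim\Psi=G$, and shrink the interval. The right derivative
$\mathcal N(\kappa)/(2\kappa)$ of $G$ with respect to $\kappa^2$ obeys the same
bounds at $y=\kappa^2$. This is Eq.~\eqref{eq:log}. Its upper half used only
Eq.~\eqref{eq:pinch}, so Theorem~\ref{thm:log} is proved.

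Finally, let $d(t)=\sech^2x(at)$ with $x$ as in the main text and covariance $C_x$.
Then $\E[1/d]=\E\cosh^2x<\infty$. The Hermite expansion of an even nonconstant
function gives $C_d(\tau)-(\E d)^2=\sum_{r\ge1}c_rC_x(a\tau)^{2r}$, with
$c_r\ge0$ not all zero. This covariance tends to zero, so its spectral measure has
no atom at the origin. It is also nonnegative and nonzero, so its integral against
every Fej\'er kernel is positive. The spectral measure thus charges every punctured
neighborhood of zero, as Theorem~\ref{thm:log} requires.

\end{document}
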